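# Sharp signal thresholds for sequential variable selection with the centroid-based classifier

Claude

*Autonomous unpublished manuscript*

## Summary

A wrapper method builds a classifier one variable at a time, by minimizing a leave-one-out estimator of error rate. For the centroid-based classifier, Hall & Miller (2010) proved that this selects only relevant variables and classifies consistently. They assumed that the $p$ components have exponentially light tails, and that a fixed number are shifted by an amount $\mu$ of larger order than $\log p$.

We give a condition that is necessary and sufficient, in the worst case over a tail class, when the sample sizes and the number of relevant variables are fixed. Tails may be arbitrarily heavy and components arbitrarily dependent. Let $m$ be the smaller training sample size. With a bounded exponential moment of rate $c$ the condition is $\mu-(cm)^{-1}\log p\to\infty$. With only a bounded moment of order $q>0$ it is $\mu/p^{1/(qm)}\to\infty$. In these two cases no other selector does better, and a change of tie-breaking rule makes the method optimal in every tail class considered.

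For growing, comparable sample sizes and light tails, we locate the worst-case threshold to within a bounded additive term. For independent normal components, with $\log p$ a fractional power of sample size, we find the phase diagram in the range where several steps are needed. There a stronger signal can turn success into failure.

*Key words:* centroid-based classifier; cross-validation; heavy tails; minimax optimality; phase transition; sequential variable selection; wrapper methods.

## 1. Introduction

Wrapper methods (see e.g. Kohavi & John 1997) judge a set of variables by how well a given classifier performs with it. When the dimension, $p$, greatly exceeds the sample size, many irrelevant variables may classify the training data perfectly by chance. It is then important to know how strong a relevant variable must be in order to be preferred to them.

Hall & Miller (2010, Theorem 2) addressed this question for forward selection with the centroid-based classifier. They kept the sample sizes fixed, allowed any dependence among components, and assumed a bounded exponential moment. They showed that a shift of larger order than $\log p$ suffices. Their theorem does not say how small the shift can be, what happens with heavier tails, or whether another method would do better.

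In this paper we answer these questions, in the worst case over a tail class. Theorem 1 gives the exact condition for their algorithm when the sample sizes and the number of relevant variables are fixed. Although it is built from sample means, the algorithm turns out to be robust. With $q$ bounded moments it needs a shift of larger order than $p^{1/(qm)}$, whereas ranking the differences of sample means needs more than $p^{1/q}$. The reason is that zero leave-one-out error forces a gap between the two samples, which a few outliers cannot create.

Theorem 2 gives the corresponding limit for all selectors. Theorem 3 allows growing, comparable sample sizes when tails are light. In these results one variable is enough for classification. Theorem 4 treats a normal model in which the recursion takes several steps.

The related literature is extensive. Fan & Fan (2008) and Delaigle & Hall (2012) study variable ranking as sample size diverges. Ingster, Pouet & Tsybakov (2009) find classification boundaries for independent components; their sharp results for highly sparse signals and fixed sample size assume normality. Hall, Pittelkow & Ghosh (2008) and Chan & Hall (2009) treat small samples with a diverging number of shifted components, the latter allowing heavy tails and weak dependence. Butucea *et al.* (2018) and Gao & Stoev (2020) obtain sharp support recovery thresholds in sequence models. None of these papers analyses the wrapper algorithm.

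Two earlier ideas bear directly on our arguments. A tail probability raised to the power of a sample size appears in Theorem 1 of Hall & Miller (2010), for a classifier supplied with a suitable threshold. Our lower bounds let an unknown noise distribution imitate the signal, as do those of Comminges *et al.* (2021) for estimation from one observation per component.

## 2. Model and methodology

### 2.1. Populations and tail classes

We observe $n_j\ge2$ vectors from population $\Pi_j$, for $j=0,1$. The prior probabilities $\pi_0,\pi_1$ are fixed and positive. Put $N=n_0+n_1$ and $m=\min(n_0,n_1)$. The data are

$$X_{ji}^{(k)}=\theta_k+j\,\delta_k+\varepsilon_{ji}^{(k)},\qquad 1\le i\le n_j,\quad 1\le k\le p,$$

where the $\theta_k$ and $\delta_k$ are unknown. The vectors $\varepsilon_{ji}$ are independent copies of a vector $\varepsilon$, whose components may be dependent in any way. The variables in $R=\{k:\delta_k\ne0\}$ are called relevant. Their number is $r$, where $1\le r\le p/2$.

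Fix $B>1$ and a continuous, strictly increasing function $H$ from $[0,\infty)$ onto itself. For $\mu>0$, let $\mathcal F(\mu)$ be the class of models in which $|\delta_k|\ge\mu$ for $k\in R$, and

$$\max_{k\le p}E\exp\{H(|\varepsilon^{(k)}|)\}\le B.\tag{1}$$

The setting of Hall & Miller has $H(x)=cx$, $\theta_k=0$ and a common shift. The choice $H(x)=q\log(1+x)$ bounds only the $q$th moment. If $H$ grows slowly enough, no moment need exist.

### 2.2. Algorithm

Write $\bar X_j$ for the mean of sample $j$, and $\bar X_{j,-i}$ for that mean with $X_{ji}$ omitted. For a set $S$ of indices define

$$A_{ji}(S)=\sum_{k\in S}\Big\{\big(X_{ji}^{(k)}-\bar X_{1-j}^{(k)}\big)^2-\big(X_{ji}^{(k)}-\bar X_{j,-i}^{(k)}\big)^2\Big\}.$$

The leave-one-out error rate and the average score are

$$\widehat{\rm err}(S)=\frac{\pi_0}{n_0}\sum_iI\{A_{0i}(S)<0\}+\frac{\pi_1}{n_1}\sum_iI\{A_{1i}(S)\le0\},\qquad T(S)=\sum_j\frac{\pi_j}{n_j}\sum_iA_{ji}(S).$$

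The algorithm first chooses the index $k_1$ that minimizes $\widehat{\rm err}(\{k\})$. It then repeatedly adjoins the index giving the least value of $\widehat{\rm err}$. Ties go to the largest $T$, and then to the smallest index. It stops when no addition strictly lowers $\widehat{\rm err}$, which is the stopping rule in Section 3.2 of Hall & Miller (2010). A new vector is assigned to the population with the nearer sample centroid in the selected components.

We call the algorithm *consistent* if, uniformly over $\mathcal F(\mu)$ as $p\to\infty$, both the probability of selecting an irrelevant variable and the probability of misclassifying a new vector tend to zero. This is a uniform version of conclusions (i)–(iii) of their Theorem 2. Their conclusion (iv) concerns classification without selection, and we do not revisit it.

### 2.3. Extension of the algorithm

The *gap*, $M$, of a component is the distance between the intervals spanned by its values in the two samples. It is zero if they overlap, and is the familiar margin of a one-dimensional support vector machine. The *gap version* of the algorithm breaks ties in $\widehat{\rm err}$ in favour of the candidate with the largest gap. Like the original, it needs no knowledge of $H$, $B$, $r$ or $\mu$.

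## 3. Theoretical properties

### 3.1. Case where the sample sizes are fixed

Regard $x=(x_{ji})\in\mathbb R^N$ as the training data for one component, and put $W(x)=\sum_{j,i}H(|x_{ji}|)$. For $t>0$ define

$$G(t)=\inf\{W(x):\widehat{\rm err}(x)=0,\ T(x)\ge t^2\},\qquad J(t)=\min_{0\le u\le t}\{n_0H(u)+n_1H(t-u)\}.$$

Set both functions to zero for $t\le0$. On the scale of log probability, $G(t)$ is the cost for noise to look, to the algorithm, as good as a shift of size $t$. The cost of reproducing that shift exactly is $J(t)$. If $H$ is concave, and in particular if it is linear, then $J=mH$.

**Theorem 1.** *Keep $n_0,n_1\ge2$ and $r$ fixed. The algorithm of Section 2.2 is consistent if and only if*

$$G(\mu-K)-\log p\to\infty\quad\text{for each }K>0.\tag{2}$$

*When (2) holds, it stops after one step with probability tending to 1. Moreover:*

*(a) If $H$ is convex, (2) is equivalent to $\mu-J^{-1}(\log p)\to\infty$. For $H(x)=cx$ this reads*

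$$\mu-\frac{\log p}{cm}\to\infty .$$

*(b) If $H(x)=q\log(1+x)$, where $q>0$, then (2) is equivalent to*

$$\mu/p^{1/(qm)}\to\infty .$$

For $H(x)=cx^2$ the threshold in (a) is $\{N\log p/(cn_0n_1)\}^{1/2}$. For exponential tails the order $\log p$ found by Hall & Miller is correct, and (a) supplies the exact constant and remainder.

Part (b) lies outside their assumptions altogether. With two moments and $m=30$, the critical order is $p^{1/60}$. By comparison, ranking by differences of means is defeated by a single outlier of size $n_1(\mu+1)$. Under (1) each component can produce one with probability of order $(1+\mu)^{-q}$, so that method needs $\mu/p^{1/q}\to\infty$.

Necessity is meant in the worst case, and the least favourable distributions depend on $p$. Those used for Theorem 1 have independent components, $\theta_k=0$ and a common shift.

### 3.2. Comparison with all other methods

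The next theorem shows that $J$ sets the limit for every selector, even one that knows $H$, $B$, $r$ and $\mu$.

**Theorem 2.** *Keep $n_0,n_1\ge2$ and $r$ fixed. The following are equivalent:*

*(i) $J(\mu-K)-\log p\to\infty$ for each $K>0$;*

*(ii) the gap version of the algorithm is consistent;*

*(iii) some function $\hat k$ of the training data satisfies $\inf_{\mathcal F(\mu)}P(\hat k\in R)\to1$.*

*Under these conditions, the $r$ components with the largest gaps are exactly the relevant ones with probability tending to 1. If $n_0=n_1$ and $H$ is concave, then (i)–(iii) are also equivalent to:*

*(iv) some classifier, of any kind, has error rate tending to zero uniformly over $\mathcal F(\mu)$.*

In cases (a) and (b) of Theorem 1, conditions (2) and (i) coincide, so the original algorithm is an optimal selector. With equal sample sizes, and $H(x)=cx$ or $q\log(1+x)$, it also attains the threshold for all classifiers. The lower bounds use the fact that the $\theta_k$ are unknown.

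Between exponential and polynomial tails, the tie-breaking rule matters. Take $H(x)=x^\alpha$ and $n_1=m$, and suppose that

$$0<\alpha<1-\pi_1(2m-1)/(m-1)^2.\tag{3}$$

Then $J(t)=mt^\alpha$, whereas $G(t)=gt^\alpha$ with $g<m$; see Appendix A.3. The original algorithm therefore needs a shift larger, by a constant factor, than the gap version does.

### 3.3. Case where the sample sizes grow

Larger samples make it harder for noise to imitate a shift. They also make it more likely that a relevant variable misclassifies a training observation, which an irrelevant variable may then repair. The threshold is governed by the larger of these two effects.

**Theorem 3.** *Assume that $H$ is convex. Let $n_0$, $n_1$ and $r\le p/2$ vary with $p$, subject to $N/m$ being bounded, and put*

$$\mu_*=\max\{J^{-1}(\log p),\ 2H^{-1}(\log N)\}.$$

*(i) If $\mu-\mu_*\to\infty$, the algorithm of Section 2.2 is consistent.*

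*(ii) If $\mu-\mu_*\to-\infty$, the supremum over $\mathcal F(\mu)$ of the probability that it selects an irrelevant variable tends to 1.*

*(iii) If $r$ is fixed and $\mu-J^{-1}(\log p)\to-\infty$, then $\inf_{\mathcal F(\mu)}P(\hat k\in R)\to0$ for every function $\hat k$ of the training data.*

For $H(x)=cx$ we have $\mu_*=c^{-1}\max(m^{-1}\log p,\,2\log N)$. For fixed $r$, the algorithm is thus optimal to within a bounded additive term whenever $\log p\ge2m\log N$. With $n_0=n_1=\lceil\log p\rceil$ its threshold is $2c^{-1}\log\log p+O(1)$.

### 3.4. Example where several steps are needed

Let the components of $\varepsilon$ be independent and standard normal, and let $\delta_k=\mu$ on $R$. Assume that $N\to\infty$ and

$$\frac{\mu^2}{8\log N}\to a\in(0,\infty),\qquad\frac{\log\log p}{\log N}\to\lambda\in(0,1).\tag{4}$$

When $a<1$, no single relevant variable classifies the training data perfectly. Define $\tau=\min(r,\lceil1/a\rceil)$ and

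$$\lambda_*=\begin{cases}ra-\tfrac12&\text{if }ra<1,\\[2pt]1-\tfrac12a\max(\tau-2,0)&\text{if }ra>1.\end{cases}$$

**Theorem 4.** *In this normal model assume (4), that $r$ is fixed, that $N/m$ is bounded and that $1/a$ is not an integer.*

*(i) If $\lambda<\lambda_*$, then with probability tending to 1 the algorithm of Section 2.2 selects exactly $\tau$ variables, all relevant. Its error rate tends to zero.*

*(ii) If $\lambda>\lambda_*$, then with probability tending to 1 it selects an irrelevant variable.*

The boundary is not monotone in the signal. For $r=3$ and $\lambda=4/5$, selection succeeds when $1/3<a<2/5$, fails when $2/5<a<1/2$, and succeeds again when $1/2<a<1$. In the middle range the first variable leaves so few errors that some irrelevant variable repairs them all, while a second relevant variable does not. We make no claim about the boundary itself.

## Appendix: Proofs

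We write $C$ for positive constants not depending on $p$. "With high probability" means with probability tending to 1.

### A.1. Preliminaries

For $x\in\mathbb R^N$ put $D=\bar x_1-\bar x_0$, $e_{ji}=(2j-1)(x_{ji}-\bar x_j)$ and $\gamma_j=(2n_j-1)/(n_j-1)^2\le3$. Since $x_{ji}-\bar x_{j,-i}=n_j(x_{ji}-\bar x_j)/(n_j-1)$,

$$A_{ji}=D^2+2De_{ji}-\gamma_je_{ji}^2,\qquad T=D^2-\sum_j\frac{\pi_j\gamma_j}{n_j}\sum_ie_{ji}^2\le D^2.\tag{5}$$

These quantities and the gap are unchanged by translating $x$ or reversing its sign. For an irrelevant component they can therefore be computed from the noise alone.

The function $J$ is continuous and strictly increasing on $[0,\infty)$, with $J(t)\ge mH(t/2)$. If $H$ is convex then so is $J$. Both are then superadditive, because they vanish at zero, and so

$$J(s+t)\ge J(s)+mH(t/2),\qquad s,t\ge0.\tag{6}$$

**Lemma.** *(a) If $\widehat{\rm err}(x)=0$, then $M(x)\ge|D|/N$.*

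*(b) $W(x)\ge J\{M(x)\}$. If $H$ is convex, then also $W(x)\ge J(|\bar x_0|+|\bar x_1|)$.*

*(c) $J(t/N)\le G(t)\le J(t)$, and $G=J$ if $H$ is convex.*

*Proof.* (a) We may take $D>0$. The inequality $A_{ji}\ge0$ says that $|D+e_{ji}|\ge n_j|e_{ji}|/(n_j-1)$. This forces $e_{ji}\ge-D(n_j-1)/(2n_j-1)$. Hence

$$\min_ix_{1i}-\max_ix_{0i}\ge D\Big(\frac1{4n_0-2}+\frac1{4n_1-2}\Big)\ge\frac DN.$$

(b) Suppose that $M>0$, with sample 1 above sample 0. Put $u=(-\max_ix_{0i})_+$ and $v=(\min_ix_{1i})_+$. Then $u+v\ge M$ and $W\ge n_0H(u)+n_1H(v)\ge J(M)$. The second assertion follows from Jensen's inequality.

(c) Let $u$ attain the minimum defining $J(t)$. Let $z(t)$ be the array equal to $-u$ on sample 0 and $t-u$ on sample 1. It has zero error, $T=t^2$ and $W=J(t)$, so $G\le J$. Conversely, $T\ge t^2$ implies $|D|\ge t$, and the lower bounds follow from (a) and (b). ∎

By (1), independence of the observations and Markov's inequality, the noise array $\varepsilon_\bullet^{(k)}\in\mathbb R^N$ of any component satisfies

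$$P\{W(\varepsilon_\bullet^{(k)})\ge w\}\le B^Ne^{-w}.\tag{7}$$

Given numbers $y_1,\dots,y_s$, put $b=\min(1,B-1)/(2s)$. Let $\Lambda(y_1,\dots,y_s)$ be the law placing mass $be^{-H(|y_l|)}$ at each $y_l$ and the remainder at zero, with coincident masses added. It satisfies (1), and has mass at least $1/2$ at zero.

### A.2. Proof of Theorem 1

*Sufficiency.* Condition (2) implies $\mu\to\infty$. Fix $K$, take $\mu>8K$, and suppose that all training noise in the relevant components is at most $K$ in absolute value. For each such component $|D|\ge\mu-2K$ and $|e_{ji}|\le2K$. By (5),

$$A_{ji}\ge(|D|-6K)(|D|+2K)\ge(\mu-8K)^2.$$

It therefore has zero error and $T\ge(\mu-8K)^2$. An irrelevant component with these two properties has $W(\varepsilon_\bullet^{(k)})\ge G(\mu-8K)$. Thus, outside an event of probability at most

$$rNBe^{-H(K)}+pB^Ne^{-G(\mu-8K)},\tag{8}$$

the algorithm chooses a relevant variable with zero error and stops.

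For that variable, $D$ has the sign of $\delta_k$, and the midpoint of the centroids is within $K$ of $\theta_k+\delta_k/2$. The error rate is therefore at most (8) plus $Be^{-H(\mu/2-K)}$. Let $p\to\infty$ and then $K\to\infty$.

*Necessity.* If (2) fails then, for some $K$, $G(\mu-K)\le\log p+C$ along a subsequence. Increasing $\mu$ shrinks $\mathcal F(\mu)$, so on enlarging $C$ we may assume that $t=\mu-K\ge2$. Choose $x$ with zero error, $T(x)\ge t^2$ and $W(x)\le G(t)+1$.

Take independent components, with $\theta_k=0$, and with $\delta_k=\mu$ on $R$. Give the irrelevant components the law $\Lambda$ built from the $N$ entries of $x$. Each has training data equal to $x$ with probability at least $b^Ne^{-G(t)-1}\ge1/(Cp)$. So at least one does with probability bounded away from zero.

Give the relevant components noise $\Lambda(-K-1)$. Independently, and with probability bounded away from zero, they all equal 0 on sample 0 and $t-1$ on sample 1. They then have $T<t^2$. When both events occur, $k_1\notin R$.

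*Special cases.* Part (a) follows from $G=J$ and (6). For (b), $J(t)=mq\log(1+t)$, and the Lemma gives $0\le J-G\le mq\log N$. ∎

### A.3. Proof of Theorem 2

*(i) implies (ii).* On the bounded-noise event of A.2, every relevant component has zero error and gap at least $\mu-2K$. By the Lemma and (7), some irrelevant component has so large a gap with probability at most $pB^Ne^{-J(\mu-2K)}$. The rest of the sufficiency argument is unchanged. This also proves the assertion about the $r$ largest gaps. Clearly (ii) implies (iii) and (iv).

*(iii) implies (i).* Suppose that (i) fails. As before, we may assume along a subsequence that $t=\mu-K\ge2$ and $J(t)\le\log p+C$.

Form $w=\lfloor p/r\rfloor$ independent blocks, each consisting of $r$ identical components, and set any remaining components to zero. Let $u$ and $z=z(t)$ be as in the Lemma. Let $Q$ be the law of the training data when all observations in every block are drawn from $\Lambda(-u,t-u)$. Under $Q$, a block shows the array $z$ with probability

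$$\rho\ge b^Ne^{-J(t)}.\tag{9}$$

Write $Q_l$ for $Q$ conditioned on block $l$ showing $z$. The events that $\hat k$ lies in block $l$ are disjoint, so

$$\frac1w\sum_{l=1}^wQ_l(\hat k\in\text{block }l)\le\frac{Q(\text{some block shows }z)}{w\rho}=\frac{1-(1-\rho)^w}{w\rho}.\tag{10}$$

The right-hand side decreases in $\rho$. Since $w\to\infty$ and $\rho\ge1/(Cw)$, it is bounded away from 1.

Now make block $l$ relevant, with $\theta_k=-u$, $\delta_k=\mu$ and common noise $\Lambda(-K)$, leaving the other blocks unchanged. This model is in $\mathcal F(\mu)$. Its relevant block shows $z$ with probability at least some constant $\kappa>0$. The law of its data is therefore at least $\kappa Q_l$. By (10), the average over $l$ of $P(\hat k\notin R)$ is bounded away from zero, and (iii) fails.

*(iv) implies (i).* Let $n_0=n_1=m$ and $J=mH$, and suppose that (i) fails as above. Redefine $Q$ as the law of all $N+1$ vectors, including the new one, when every block is drawn from $\Lambda(-t,t)$. Consider two patterns:

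- $z_0$ equals $t$ on sample 1, and 0 on sample 0 and the new vector;
- $z_1$ equals $-t$ on sample 0, and 0 on sample 1 and the new vector.

Under $Q$ they have the same probability, $\rho\ge2^{-m-1}b^me^{-J(t)}\ge1/(Cp)$.

Take two disjoint groups of $w'=\lfloor w/2\rfloor$ blocks, labelled $y=0,1$. Let $Z_y$ count the blocks in group $y$ that show $z_y$. The counts are independent and binomial, and the Paley–Zygmund inequality gives

$$Q(Z_y\ge w'\rho/2)\ge\frac{w'\rho}{4(1+w'\rho)}.$$

Hence the event $\Omega$ that both counts are at least $w'\rho/2$ has probability bounded away from zero.

Choose a block uniformly from group $y$ and make it relevant, with $\theta_k=-yt$, $\delta_k=\mu$ and noise $\Lambda(-K)$. Draw the new vector from $\Pi_y$. The block shows $z_y$ with probability at least a constant $\kappa'>0$. So the mixture law of the data is at least $\kappa'Z_y(w'\rho)^{-1}\,dQ$, and on $\Omega$ it is at least $\kappa'Q/2$.

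Any decision is wrong for one value of $y$. The worst-case error rate is thus at least $\min(\pi_0,\pi_1)\kappa'Q(\Omega)/4$, and (iv) fails. ∎

*The claim at (3).* Scaling gives $G(t)=G(1)t^\alpha$. Put sample 0 at zero and sample 1 at $d(1+h),d(1-h),d,\dots,d$. With $v=2h^2/m$ and $d=(1-\pi_1\gamma_1v)^{-1/2}$, formula (5) gives $T=1$, and the error is zero for small $h$. Taylor expansion gives

$$W=m\{1-\tfrac12\alpha(1-\alpha-\pi_1\gamma_1)v+o(v)\}.$$

Under (3), this is less than $m$ for small $h>0$.

### A.4. Proof of Theorem 3

*Part (i).* Put $K=(\mu-\mu_*)/6\to\infty$. By the Lemma, (6) and (7), the event

$$|\bar\varepsilon_0^{(k)}|+|\bar\varepsilon_1^{(k)}|<\mu_*+K\quad\text{for all }k\le p\tag{11}$$

fails with probability at most $B^Ne^{-mH(K/2)}\to0$. On (11), every irrelevant component has $T<(\mu_*+K)^2$.

Fix one relevant component. Outside an event of probability at most $Be^{-H(K)}$, all its noise values are at most $\mu_*/2+K$ in absolute value. Convexity of $H$ bounds the second moment, so with high probability its mean squared noise is also at most $K^2$ in each sample. Its noise means are then at most $K$ in absolute value, and its leave-one-out noise means at most $2K$.

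Each observation is therefore within $\mu_*/2+3K$ of its own leave-one-out centroid, and at least $\mu_*/2+4K$ from the other centroid. So this component has zero error, and by (5),

$$T\ge(\mu_*+4K)^2-3K^2>(\mu_*+K)^2.$$

The algorithm thus chooses some relevant variable with zero error, and stops. Whichever it chooses, (11) shows that a new observation is classified correctly if its noise in that component is less than $5K/2$ in absolute value. This fails with probability at most $Be^{-H(5K/2)}\to0$.

*Part (iii).* Use the block construction with $t=\mu$ and no noise in the relevant block. Each $Q_l$ is then the law of the data under a model in $\mathcal F(\mu)$. Bounds (9) and (10) hold for all sample sizes, with $b$ not depending on $N$. By (6), $w\rho\to\infty$, so (10) tends to zero.

*Part (ii).* Passing to subsequences, it suffices to treat two cases.

First suppose that $J^{-1}(\log p)-\mu\to\infty$. Take the relevant components to be noiseless, with shift $\mu$. Give the irrelevant ones independent noise $\Lambda(-u,\mu+1-u)$, where $u$ attains $J(\mu+1)$. By (6), $(p-r)b^Ne^{-J(\mu+1)}\to\infty$. With high probability one of them shows $z(\mu+1)$, and then $k_1\notin R$.

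Next suppose that $2h-\mu\to\infty$, where $h=H^{-1}(\log N)$. Replacing $\mu$ by $\max(\mu,h)$, we may also assume that $\mu\to\infty$ and $\mu=O(\log N)$. Put $v=\mu/2+N^{-3/4}$. Superadditivity gives $e^{H(v)}\le Ne^{-H(h-v)}=o(N)$. We can therefore choose $\nu\to\infty$ with $\nu\le\log N$ and $\nu e^{H(v)}/N\le B-1$.

Let the relevant components be identical, with shift $\mu$. Their noise equals $v$ with probability $\nu/N$, and zero otherwise; call an observation with noise $v$ an outlier. Let one irrelevant component, $k'$, independently take the values $\pm H^{-1}(\log B)$ with equal probabilities. Set the other components to zero.

With high probability there are $O(\log N)$ outliers, a diverging number of them in sample 0. The relevant noise means are then $O(N^{-1}\log^2N)$. By (5), a relevant component has

$$A_{0i}=-\{2+o(1)\}\mu N^{-3/4}$$

at the outliers of sample 0, and $A_{ji}\ge\mu^2/2$ at all other observations.

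The scores of $k'$ are bounded, so adjoining it creates no new error. Its sample means tend to zero in probability, and by the central limit theorem it has $|D|\ge N^{-2/3}$ with high probability. Also with high probability, it takes both signs among the outliers of sample 0. By (5), its score at one of them is at least $N^{-2/3}/C$, which corrects that error.

Adjoining a second relevant component merely doubles every score. So if the first variable selected is relevant, a second is selected and is irrelevant. ∎

### A.5. Proof of Theorem 4

We may take $\theta_k=0$. Put $\beta_t=1-ta$ and $L=\log p=N^{\lambda+o(1)}$, and let $\eta>0$ be a sufficiently small constant. Each observation has weight of exact order $1/N$ in $\widehat{\rm err}$, and $\gamma_j=O(1/N)$.

*Step 1: Sets of relevant variables.* Fix $S\subseteq R$ with $t\ge1$ elements. With $D$ and $e_{ji}$ now $t$-vectors,

$$A_{ji}(S)=\|D\|^2+2D\cdot e_{ji}-\gamma_j\|e_{ji}\|^2.$$

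The residuals are independent of $D$, and $e_{ji}$ is centred normal with covariance $(1-n_j^{-1})I_t$. With high probability $\|D\|^2=\{8ta+o(1)\}\log N$, and all residuals lie in the ball $\|e\|\le\log N$. Condition on such a $D$.

On that ball the quadratic term is $o(1)$, and the derivative of the score in the direction of $D$ is asymptotic to $2\|D\|$. Consider the coordinate of $e$ in that direction. A score at most 2 requires it to be at most $-\|D\|/2+o(1)$. Given the other coordinates, an interval $\mathcal I\subseteq[-2,2]$ of scores, of length $u$, corresponds to an interval of length asymptotic to $u/(2\|D\|)$, located at $-\|D\|/2+o(1)$. Hence

$$P(A_{ji}\le2,\ \|e_{ji}\|\le\log N\mid D)=N^{-ta+o(1)},$$

$$P(A_{ji}\in\mathcal I,\ \|e_{ji}\|\le\log N\mid D)=uN^{-ta+o(1)}.$$

Two distinct residuals have correlation $O(1/N)$. On the ball, their joint density is therefore $1+o(1)$ times the product of their marginal densities. By Chebyshev's inequality, counts of the above events are asymptotic to their means when the means diverge. When the means tend to zero, the counts vanish with high probability.

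Thus with high probability, simultaneously for the finitely many sets $S$:

- **(P1)** If $\beta_t<0$, there are no errors.
- **(P2)** If $\beta_t>0$, the numbers of scores at most 2, and at most $-1$, are both $N^{\beta_t+o(1)}$.
- **(P3)** If $\beta_t>0$, no score has absolute value at most $N^{-\beta_t-\eta}$. With $u=N^{-\beta_t+\eta}$, at most $N^{2\eta}$ scores lie in $[-u,u]$, and at least one lies in $[-u,0)$.
- **(P4)** All scores exceed $-\log^2N$, and $T(\{k\})\ge\mu^2/2$ for $k\in R$.

In particular, adjoining a relevant variable to a relevant set of size $t<\tau$ strictly lowers the error. So the algorithm cannot stop at such a set.

*Step 2: Proof of (i).* For $S\subseteq R$, let $V(S)$ be the set of observations with $A_{ji}(S)\le-1$. It is independent of the irrelevant components. Normal and chi-squared tail bounds, with a union bound, show that with high probability every irrelevant component satisfies, for all such $S$,

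$$|\bar\varepsilon_0|+|\bar\varepsilon_1|\le C(L/N)^{1/2},\qquad\max_{j,i}|e_{ji}|\le CL^{1/2},\qquad\sum_{V(S)}e_{ji}^2\le C\{|V(S)|+L\}.\tag{12}$$

Since $L=o(N)$, Hoeffding's inequality shows that, with high probability, each also has at least $N/C$ values above 1, and $N/C$ below $-1$, in sample 1. When the component is used alone, one of these two groups has scores at most $D^2-|D|\le0$. Its error is thus bounded away from zero. By (P1) and (P2), $k_1\in R$.

Suppose that a set $S\subseteq R$ of size $t<\tau$ has been selected. If $\beta_{t+1}<0$, every relevant candidate gives zero error. It wins any tie with an irrelevant candidate, by (P4), because $T$ is additive and irrelevant components have $T\le D^2\to0$.

If $\beta_{t+1}>0$, then $\lambda<\lambda_*$ implies $2\lambda-1<\beta_t$. An irrelevant component can correct an observation in $V=V(S)$ only if its own score there is at least 1. By (5) and (12), this requires $e_{ji}^2\ge N/(CL)$. The number corrected is therefore at most

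$$C(|V|+L)L/N=o(|V|).$$

So every irrelevant candidate leaves at least $N^{\beta_t+o(1)}$ errors, whereas a relevant one leaves $N^{\beta_{t+1}+o(1)}$. By induction, the first $\tau$ choices are relevant.

If $ra>1$, the error is now zero and the algorithm stops. If $ra<1$, only irrelevant candidates remain. By (12) their scores are $O(LN^{-1/2})=o(N^{-\beta_r-\eta})$. By (P3) they change no decision, and again the algorithm stops.

The error rate tends to zero because $\mu\to\infty$, while the estimation errors of the relevant centroids tend to zero in probability.

*Step 3: An irrelevant variable that repairs prescribed errors.* Let $V$ be a set of at most $s$ observations, determined by the relevant components. Suppose that $d$ and $y$ satisfy

$$N^{-1}\le d\le1,\qquad N^\eta\le y\le N^{1-\eta}d,\qquad Nd^2+sy^2\le2N^{\lambda-\eta}.\tag{13}$$

We claim that with high probability some irrelevant component has

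$$A_{ji}\ge dy\ \text{ on }V,\qquad A_{ji}\ge-Cd\log^2N\ \text{ off }V.\tag{14}$$

Condition on the relevant components. For a standard normal vector $Z$ and a symmetric set $\mathcal C$,

$$P(Z\in h+\mathcal C)=e^{-\|h\|^2/2}E\{\cosh(h\cdot Z)\,I(Z\in\mathcal C)\}\ge e^{-\|h\|^2/2}P(Z\in\mathcal C).$$

Take $\mathcal C=[-\log N,\log N]^N$, with $h_{ji}=(2j-1)y$ on $V$ and zero elsewhere. Since $sy=o(N)$, a given irrelevant component satisfies

$$|e_{ji}-yI\{(j,i)\in V\}|\le3\log N\quad\text{for all }j,i$$

with probability at least $\frac12e^{-sy^2/2}$.

Independently of its residuals, it has $d\le D\le2d$ with probability at least $C^{-1}N^{-1/2}e^{-CNd^2}$. Both events therefore occur with probability at least $\exp(-CN^{\lambda-\eta})$, which is of larger order than $1/p$. So with high probability they occur for one of the $p-r$ independent irrelevant components. Substitution into (5), using $y/N\le N^{-\eta}d$, gives (14).

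*Step 4: Proof of (ii).* We apply Step 3 to each of the finitely many relevant sets of the stated size. By Step 1, the algorithm reaches one of these sets unless it has already selected an irrelevant variable.

Suppose that $ra>1$. Since $\lambda_*<\lambda<1$, we have $\tau\ge3$. Take $|S|=\tau-2$ and $\beta=\beta_{\tau-2}$, so that $\lambda>(1+\beta)/2$. Let $V$ contain the observations with score at most 2, and put

$$s=N^{\beta+\eta},\qquad d=N^{(\lambda-1-\eta)/2},\qquad y=N^{(\lambda-\beta-2\eta)/2}.$$

By (P2), $|V|\le s$. For small $\eta$, (13) holds, $dy$ grows as a power of $N$, and $d\log^2N\to0$. By (P4) and (14), some irrelevant candidate gives zero error. No relevant candidate does so, because $\beta_{\tau-1}>0$. Hence an irrelevant variable is selected.

Suppose that $ra<1$. Take $S=R$ and $\beta=\beta_r\in(0,1)$, so that $\lambda>\frac12-\beta$. Let $V$ contain the observations with scores in $[-u,u]$, where $u=N^{-\beta+\eta}$, and put

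$$s=N^{2\eta},\qquad d=\min\{N^{-\beta},N^{(\lambda-1-\eta)/2}\},\qquad y=N^{-\beta+2\eta}/d.$$

By (P3), $|V|\le s$. Also $sy^2=\max(N^{6\eta},N^{1-\lambda-2\beta+7\eta})$, and (13) holds for small $\eta$. We have $dy>u$ and $d\log^2N=o(u)$.

The component in (14) therefore makes every observation in $V$ correctly classified, and creates no error outside $V$. By (P3), $V$ contained an error. So $\widehat{\rm err}$ strictly decreases and the algorithm takes a further variable, which must be irrelevant. ∎
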